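# A joint communication lower bound for Strassen's graph on hierarchical platforms, and an in-place algorithm that escapes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hierarchical Cluster Platform (HCP) model of Grigori, Jacquelin and Khabou, communication is bounded one level at a time. We show that such bounds cannot all be attained once the classical product is replaced by Strassen's. Consider any schedule of Strassen's computation graph, possibly with recomputation, that uses $O(n^\omega/P)$ parallel multiplication steps and $O(n^2/P)$ words per core, where $\omega=\log_2 7$. If level $i$ is within factors $\rho_i\ge1$ and $\sigma_i\ge 1$ of its one-level bandwidth and latency bounds, then

$$\sum_i\max\{\rho_i^{-2/(\omega-2)},\ \sigma_i^{-2/\omega}\}=O(1).$$

With $l$ levels, this forces overheads $\Omega(l^{0.40})$ in bandwidth and $\Omega(l^{1.40})$ in latency. The inequality is tight up to constants for large matrices on fully-pipelined platforms whose fan-outs are powers of 7. On fully-pipelined platforms whose fan-outs are powers of 4, we give an in-place algorithm that performs Strassen's multiplications, leaves his graph, and has constant overhead at every level. In exact arithmetic and for $n\ge P^{3/2}$, it yields unpivoted LU and Cholesky-based QR factorizations whose bandwidth is polynomially below the classical HCP bound.

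## 1 Introduction

A large computer groups cores into sockets, sockets into nodes, and nodes into racks. Each of these boundaries has its own communication cost, so an algorithm should be efficient at all of them. The natural target is the list of lower bounds obtained by treating each level as a flat machine. This target overlooks the fact that all levels draw on the same physical memory.

For classical linear algebra, the one-level bounds are due to Hong and Kung [11], Irony, Toledo and Tiskin [12], and Ballard et al. [3]. Grigori, Jacquelin and Khabou [10] apply them to each level of their HCP model. They give LU and QR factorizations that match them up to polylogarithmic factors for a fixed depth. A polynomial improvement therefore requires leaving the classical algorithms or using more memory. For Strassen's algorithm [17], a smaller one-level bound was proved by edge expansion [4] and by path routing [16], and Bilardi and De Stefani [5] extended it to recomputation. These results all concern a single level. Bilardi and Peserico [6] exhibit conflicts between sequential memory hierarchies, for graphs built for that purpose.

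On the algorithmic side, McColl and Tiskin [13] and the CAPS algorithm [2] parallelize Strassen's method with limited memory. CAPS attains the bandwidth bound on a flat machine, where its authors note that interleaving breadth-first and depth-first steps gains at most a constant factor. Simultaneous optimality at many levels is studied for other algorithms in [7, 19]. In the model of [19], every level has a memory of its own. We know of no earlier bound for Strassen's algorithm that couples the levels.

In the first part of this paper we prove such a bound (Theorem 1). A level that communicates little must keep many values from one range of recursion depths in memory. Different levels need different ranges, so their requirements add up. The proof uses the dominator sets of [11], applied to results of subproblems as in [5], together with routings in the spirit of [16]. It sums memory over time, as in cumulative pebbling [1]. The new ingredient is a dominator inequality whose weights decay both above and below a given recursion depth.

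In the second part we give two multilevel algorithms. The first shows that Theorem 1 is tight when the fan-outs are powers of 7 (Theorem 5). The second, for fan-outs that are powers of 4, is a fast counterpart of ML-CANNON [10]. It avoids the lower bound by transforming its operands reversibly (Theorem 6), and it leads to the factorizations of Corollary 7.

## 2 Toward a joint lower bound in the HCP model

The platform has $l$ levels. The nodes of level 1 are the cores. A node of level $i+1$ consists of $P_i\ge2$ nodes of level $i$, and the platform consists of $P_l\ge 2$ nodes of level $l$. There are $P=\prod_iP_i$ cores. Level $i$ has $N_i=\prod_{j\ge i}P_j$ nodes, each with $Q_i=P/N_i$ cores.

Each core stores $M$ words. As in [10], the memory of a node is the union of the memories of its cores. Network buffers aggregate messages and provide no further storage. A network is *fully-pipelined* if a node can send any part of its memory to another node of its level in one message. Only our upper bounds assume this.

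Matrices have order $n=2^r$, and $\omega=\log_27$. All constants are absolute. In particular, they do not depend on $l$.

**Strassen's graph.** One step of the recursion forms the following seven products.

| $t$ | left factor | right factor | added to |
|---|---|---|---|
| 1 | $A_{11}+A_{22}$ | $B_{11}+B_{22}$ | $C_{11},\ C_{22}$ |
| 2 | $A_{21}+A_{22}$ | $B_{11}$ | $C_{21},\ -C_{22}$ |
| 3 | $A_{11}$ | $B_{12}-B_{22}$ | $C_{12},\ C_{22}$ |
| 4 | $A_{22}$ | $B_{21}-B_{11}$ | $C_{11},\ C_{21}$ |
| 5 | $A_{11}+A_{12}$ | $B_{22}$ | $-C_{11},\ C_{12}$ |
| 6 | $A_{21}-A_{11}$ | $B_{11}+B_{12}$ | $C_{22}$ |
| 7 | $A_{12}-A_{22}$ | $B_{21}+B_{22}$ | $C_{11}$ |

The full recursion has $7^{r-h}$ subproblems of *height* $h$. Each has two operands and one result, of order $2^h$. The entries of these matrices are the vertices of *layer* $h$, and the edges are the dependencies in the table. The operand entries of layer $r$ are the *inputs*. The result entries of layer 0 are the *scalar products*.

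**Computing and communicating.** Each stored word is labelled by a vertex. It holds either the complete value of that vertex or a partial sum of it. Initially only inputs are stored, in any layout and with any replication. A *schedule* evaluates the result of height $r$ by steps of three kinds.

1. In a *linear step*, a core discards words, or forms a word for a sum vertex $v$ from complete values of predecessors of $v$ and partial sums of $v$.
2. In a *multiplication step*, each core evaluates at most one scalar product.
3. In a *communication step*, words are copied between cores.

A vertex may be evaluated any number of times. A word may also stand for an operand entry that is a plain copy of it, without changing its label.

Let $T$ be the number of multiplication steps. An asynchronous program with blocking messages fits this description, with $T$ the largest number of multiplications on a dependency chain. To see this, place each multiplication according to the longest chain ending at it. Put

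$$\kappa=\frac{PT}{n^\omega}\ge1,\qquad \mu=\frac{PM}{n^2}.$$

Thus $\kappa=O(1)$ expresses linear speedup, and $\mu=O(1)$ is the memory regime of [10].

Let $W_i$ be the number of words entering or leaving a node of level $i$. Let $S_i$ be the number of steps in which this happens. Our lower bound holds even when these are averaged over the nodes of the level. Our upper bounds count words and messages along the critical path.

**Lower bounds on communication.** For $N_i$ processors with $\Theta(n^2/N_i)$ words each, the one-level bounds of [4, 5] have the orders

$$\widehat W_i=n^2N_i^{\omega/2-2},\qquad \widehat S_i=N_i^{\omega/2-1}.$$

We use these as units, and define the overheads

$$\rho_i=\max\{1,W_i/\widehat W_i\},\qquad \sigma_i=\max\{1,S_i/\widehat S_i\}.$$

**Theorem 1.** *There is a constant $c_0$ such that every schedule of Strassen's graph, on every platform, satisfies*

$$\sum_{i=1}^l\max\left\{\rho_i^{-2/(\omega-2)},\ \sigma_i^{-2/\omega}\right\}\le c_0\,\kappa\mu. \tag{1}$$

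The proof rests on two properties of the graph, both proved in Appendix A. Let $\lambda=2^{-1/32}$. For a set $D$ of vertices, or a collection of labelled words, define

$$w_h(D)=\sum_{v\in D}\lambda^{|\operatorname{layer}(v)-h|}.$$

We say that $D$ *dominates* $v$ if every path from an input to $v$ meets $D$. It *screens* a result entry $v$ if every path from a scalar product to $v$ meets $D$. Paths include their endpoints.

**Lemma 2.** *There is a constant $c_1$ with the following property. For each $0\le h\le r$, at least half of the result entries of layer $h$ can be designated as* targets *so that every $D$ with $w_h(D)\le2\cdot4^h$ dominates at most $c_14^h$ targets.*

**Lemma 3.** *The number of result entries of layer $h$ screened by $D$ is at most $\sum_v(4/7)^{h-\operatorname{layer}(v)}$, where $v$ ranges over the vertices of $D$ in layers at most $h$.*

**The memory consumed by one level.** Evaluate $w_h$ on all stored words just before and just after each multiplication step. Let $\Lambda_h$ be the sum of these $2T$ numbers. The weights of one word sum over $h$ to at most $2/(1-\lambda)$, so

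$$\sum_h\Lambda_h\le\frac{4\,TPM}{1-\lambda}. \tag{2}$$

**Proposition 4.** *Let $\varepsilon=1/(4c_1+8)$. If a level $i$ and a height $h$ satisfy*

$$N_i\left(1+\min\{W_i/4^h,\ S_i\}\right)\le\varepsilon\,7^{r-h}, \tag{3}$$

*then $\Lambda_h\ge 7^r4^h/(4Q_i)$.*

*Proof.* For each node of level $i$, scan the schedule and count the words crossing its boundary. When a communication step takes the count above $4^h$, call that step a *break* and reset the count to zero.

The breaks divide the history of the node into segments, each with at most $4^h$ crossings. Every break accounts for one communication step and for more than $4^h$ words. By (3), the total number $z$ of segments over all nodes is at most $\varepsilon7^{r-h}$.

Call a state of a node *light* if its stored words have weight $w_h\le4^h$. In a segment that has a light state, the *window* is the stretch from the first light state to the last. Every target is evaluated at least once, either inside a window or outside all windows.

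*Inside a window.* Let $D$ be the labels of the words held at its start or received during it. Then $w_h(D)\le2\cdot4^h$. Suppose a complete value of $v\notin D$ appears in the window. It was then built entirely in the window, from complete values of all predecessors of $v$. By induction along the graph, $D$ dominates every vertex evaluated in the window. By Lemma 2, all windows together evaluate at most $c_1z4^h$ targets.

*Outside the windows.* Let $D'$ be the labels of all words held at the end of a window or sent out of the node during one. Then $w_h(D')\le2z4^h$. Let $H$ be the set of scalar products evaluated at least once outside the windows.

We claim that $D'\cup H$ screens every result entry $v$ whose complete value is created or used outside the windows. This is clear if $v\in D'$. Otherwise no word labelled $v$ ever leaves a window, so this value was built entirely outside the windows. If $v$ is a scalar product, then $v\in H$. If not, complete values of all its predecessors were used outside the windows, and the claim follows by induction on the layer.

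Since $4/7\le\lambda$, Lemma 3 now gives

$$\tfrac12\,7^{r-h}4^h\le(c_1+2)\,z\,4^h+(4/7)^h|H|.$$

By the choice of $\varepsilon$, it follows that $|H|\ge7^r/4$.

Finally, consider a multiplication step outside the windows of some node. The states before and after it lie in the same segment, so they cannot both be light. At this step the node contributes more than $4^h$ to $\Lambda_h$ and at most $Q_i$ elements to $H$. Hence $\Lambda_h\ge4^h|H|/Q_i$. ∎

*Proof of Theorem 1.* Let $x_i\le1$ be the $i$-th term of (1). Fix $c\in(0,1]$ with $c^{\omega/2-1}\le\varepsilon/2$. The levels with $cx_in^2/N_i<1$ contribute at most

$$\sum_i\frac{N_i}{cn^2}\le\frac{2P}{cn^2}\le\frac{2\kappa\mu}{c}.$$

For any other level, let $h_i$ be the largest integer with $4^{h_i}\le cx_in^2/N_i$. Then $0\le h_i\le r$. Put

$$y=4^{h_i}N_i/n^2\in(cx_i/4,\ cx_i],\qquad R=7^{r-h_i}/N_i=\widehat S_i\,y^{-\omega/2}.$$

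We have

$$1\le y^{\omega/2}R,\qquad W_i/4^{h_i}\le\rho_i\,y^{\omega/2-1}R,\qquad S_i\le\sigma_i\,y^{\omega/2}R.$$

The first right-hand side is at most $\varepsilon R/2$. By the definition of $x_i$, so is at least one of the other two. Thus (3) holds, and Proposition 4 gives

$$\Lambda_{h_i}\ge\frac{7^r4^{h_i}}{4Q_i}\ge\frac{c\,n^{\omega+2}}{16P}\,x_i .$$

Several levels may have the same height $h$. Since $Q_{i+1}\ge2Q_i$, their middle terms sum to at most twice the largest one, and hence to at most $2\Lambda_h$. By (2), these $x_i$ sum over all heights to at most $128\,\kappa\mu/(c(1-\lambda))$. ∎

## 3 Multilevel algorithms

### 3.1 Multiplication with memory budgets

Suppose that every $P_i$ is a power of 7, and write $P=7^d$ and $Q_i=7^{j_i}$. A *group of rank $j$* is an aligned set of $7^j$ consecutive cores, so the nodes of level $i$ are the groups of rank $j_i$.

Give level $i$ a budget $x_i\in(0,1]$. For $0\le j<d$, put

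$$y_j=\max_i\ x_i\,(2/3)^{|j-j_i|}.$$

Let $s_j$ be the largest power of two with $s_j^2\le y_jn^27^{j-d}$, and let $s_d=n$. Since $7\cdot\frac23>4$, we have $s_{j+1}\ge2s_j$. We take $n$ large enough that $s_0^2\ge P$.

The algorithm interleaves the two kinds of steps of CAPS [2]. A group of rank $j+1$ receives a subproblem of order $s_{j+1}$. It recurses depth-first, using all its cores, down to order $2s_j$. It then takes a breadth-first step, which gives one subproblem of order $s_j$ to each of its seven subgroups. A single core recurses depth-first to the end.

To define the layout, number the index pairs modulo $s_0$ from $0$ to $s_0^2-1$. In a group of rank $j$, an entry with number $p$ is stored on core $p\bmod7^j$. Each core holds at most twice its share of each matrix, and all additions are local. A breadth-first step moves data only between *counterparts*, that is, cores with the same position in sibling groups.

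### 3.2 In-place multiplication

A breadth-first step expands four blocks into seven, and this is what consumes memory. We now replace four blocks by four, reversibly. Modifying the operands and restoring them afterwards is the idea behind the sequential in-place algorithms of Dumas and Grenet [9]. Here four products must be available at once. Seven jobs are then shared among four subgroups with preemption, as in McNaughton's scheduling problem [14].

We use seven *slots*:

$$J_1=J_2=J_3=\{1,4,5,6\},\qquad J_4=\{1,2,3,7\},$$
$$J_5=\{2,3,4,7\},\qquad J_6=\{2,3,5,7\},\qquad J_7=\{2,3,6,7\}.$$

Each product occurs in exactly four slots. Let $E_s$ and $F_s$ be the $4\times4$ matrices that form the left and right factors of the products in $J_s$. Let $G_s$ be the matrix that distributes these four products to the quadrants of $C$.

All these matrices have determinant $\pm1$. To check this, read each of the last three columns of Strassen's table as seven linear forms in the coordinates $(11,12,21,22)$. Over any field, the common kernel of each triple below is the line spanned by the given vector.

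| triple | left | right | result |
|---|---|---|---|
| $\{2,3,7\}$ | $(0,1,-1,1)$ | $(0,1,-1,1)$ | $(0,-1,1,1)$ |
| $\{4,5,6\}$ | $(1,-1,1,0)$ | $(1,-1,1,0)$ | $(1,1,-1,0)$ |

Each of the other four forms equals $\pm1$ on that vector. Every slot contains one of the two triples. Its matrices are therefore invertible over every field, which forces determinant $\pm1$.

Suppose that every $P_i$ is a power of 4, and write $P=4^d$. The cores form a square grid, divided recursively into four square groups, and every node is one of these groups. Each core holds one block of order $m=n/2^d$ of each of $A$, $B$ and $C$.

For $t\in J_s$, let $e\in\{0,1,2,3\}$ be the number of earlier slots containing $t$, and put

$$\varphi_{s,t}(\theta)=\frac{e+7\theta-(s-1)}4 .$$

This maps $[\frac{s-1}7,\frac s7)$ onto $[\frac e4,\frac{e+1}4)$.

> **Algorithm Run$(\Gamma,I)$**, for a group $\Gamma$ and a half-open interval $I\subseteq[0,1)$.
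>
> If $\Gamma$ is a core, number the scalar products of its local Strassen recursion $p=0,\dots,7^{r-d}-1$ in depth-first order. Add to $C$ the contributions of those with $p/7^{r-d}\in I$.
>
> Otherwise, for $s=1,\dots,7$ such that $I_s=I\cap[\frac{s-1}7,\frac s7)$ is nonempty:
>
> 1. Apply $E_s$, $F_s$ and $G_s^{-1}$ to the quadrants of $A$, $B$ and $C$, overwriting them.
> 2. In parallel for $t\in J_s$, call Run on the subgroup holding the factors of product $t$, with the interval $\varphi_{s,t}(I_s)$.
> 3. Apply $E_s^{-1}$, $F_s^{-1}$ and $G_s$.

We call steps 1 and 3 *exchanges*. In an exchange, each core trades its blocks with three counterparts.

To prove correctness, give each scalar product a stamp in $[0,1)$. On a core, the stamp is $p/7^{r-d}$. In a group, the four maps $\varphi_{s,t}$ for a fixed $t$ together form a bijection from four slot intervals onto $[0,1)$. Use it to pull back the stamps of subproblem $t$.

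By induction, Run$(\Gamma,I)$ restores $A$ and $B$, and adds to $C$ the contributions of exactly the products stamped in $I$. Indeed, if the subgroups add the four blocks $\Delta$, step 3 produces $G_s(G_s^{-1}C+\Delta)=C+G_s\Delta$. With $I=[0,1)$, the algorithm computes $C\leftarrow C+AB$ and performs each of Strassen's $7^r$ multiplications once.

### 3.3 LU and QR factorizations

Distribute the entries cyclically on the grid of Section 3.2. This is the block layout after one permutation applied to both rows and columns, so Run multiplies cyclically distributed matrices without redistribution. Quadrants of order at least $\sqrt P$ are again distributed cyclically.

We use the standard recursion that returns $L$, $U$ and their inverses [8, 18]. It factors $A_{11}$, forms $U_{12}=L_{11}^{-1}A_{12}$ and $L_{21}=A_{21}U_{11}^{-1}$, and factors $A_{22}-L_{21}U_{12}$. The off-diagonal blocks of the inverses are $-L_{22}^{-1}L_{21}L_{11}^{-1}$ and $-U_{11}^{-1}U_{12}U_{22}^{-1}$. A block of order $n/P$ is gathered on one core and factored there by the same recursion, and the results are scattered.

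For QR, factor $A^TA=LU$ and let $D$ be the diagonal of $U$. Then $R=D^{-1/2}U$ and $Q=AU^{-1}D^{1/2}$.

## 4 Performance models

Costs in this section are measured along the critical path. Memory counts matrix entries and excludes the recursion stack of indices.

### 4.1 Multiplication with memory budgets

**Theorem 5.** *Let the platform be fully-pipelined, with every $P_i$ a power of 7, and let $x_1,\dots,x_l\in(0,1]$. For all sufficiently large $n$, Section 3.1 gives a schedule without recomputation that takes $O(n^\omega/P)$ operations and has*

$$\kappa=1,\qquad \mu=O\Big(1+\sum_ix_i\Big),\qquad \rho_i=O\big(x_i^{1-\omega/2}\big),\qquad \sigma_i=O\big(x_i^{-\omega/2}\big).$$

*Proof.* All groups of a given rank work in lockstep. The multiplications are perfectly balanced, and the additions are balanced within a factor of two.

At rank $j$, a core holds its share of $O(1)$ matrices of each order $s_j,s_j/2,\dots$. This is $O(s_j^2/7^j)$ words, which is $O(y_jn^2/P)$ for $j<d$ and $O(n^2/P)$ for $j=d$. The memory bound follows from $\sum_jy_j\le5\sum_ix_i$.

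A group of rank $j<d$ receives

$$R_j=(n/s_j)^\omega\,7^{j-d}=O\big(y_j^{-\omega/2}\,7^{(d-j)(\omega/2-1)}\big)$$

subproblems. A node of level $i$ communicates only when a group of rank $j\ge j_i$ containing it receives a subproblem or returns a result. Each time, it exchanges $O(1)$ messages and $O(s_j^27^{j_i-j})$ words.

Since $y_j\ge x_i(2/3)^{j-j_i}$, we have

$$R_j=O\big(x_i^{-\omega/2}\,\widehat S_i\,\tau^{j-j_i}\big),\qquad \tau=7\,(3/14)^{\omega/2}<7\cdot4^{-\omega/2}=1.$$

Summing over $j\ge j_i$ gives the latency bound.

The volume due to rank $j$ is $O(n^\omega s_j^{2-\omega}/N_i)$. These terms decrease geometrically, and the first is $O(x_i^{1-\omega/2}\widehat W_i)$. ∎

Given any overheads satisfying (1), take $x_i$ to be the $i$-th term of (1). Theorem 5 attains those overheads up to constants. On these platforms and for large $n$, inequality (1) therefore describes the whole feasible region with linear speedup.

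### 4.2 In-place multiplication

**Theorem 6.** *Let the platform be fully-pipelined, with every $P_i$ a power of 4, and let $n\ge\sqrt P$. Algorithm Run computes $C\leftarrow C+AB$ with $O(n^\omega/P)$ operations and $O(n^2/P)$ words per core. At every level, $W_i=O(\widehat W_i)$ and $S_i=O(\widehat S_i)$.*

*Proof.* Treat each exchange as a barrier for its group, which can only lengthen dependency chains. A chain then enters one subgroup in each slot. Among the calls $k$ generations below a call with interval $I$, it meets at most $g_k(I)$, where

$$g_0(I)=1,\qquad g_k(I)=\sum_{s:\,I_s\ne\emptyset}\ \max_{t\in J_s}\ g_{k-1}\big(\varphi_{s,t}(I_s)\big).$$

Repeated preemption fragments the intervals. Appendix B shows that nevertheless

$$g_k([0,1))\le169\,(7/4)^k. \tag{4}$$

Let $N_i=4^\delta$, and let the initial call be generation 0. An exchange crosses the boundaries of level $i$ only if its generation is less than $\delta$. It then costs $O(1)$ messages of $n^2/N_i$ words per node. By (4), a chain contains $O((7/4)^\delta)=O(\widehat S_i)$ such exchanges. This gives both communication bounds, since $\widehat W_i=\widehat S_i\,n^2/N_i$.

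A call on a core meets $O(|I|\,7^{r-d-h}+1)$ subproblems of height $h$, and spends $O(4^h)$ operations on each. It thus takes $O(|I|m^\omega+m^2)$ operations and $O(m^2)$ temporary words. Along a chain there are $O((7/4)^d)$ such calls, and their intervals have total length at most $(7/4)^d$. Including the additions in the exchanges, the total is $O((7/4)^dm^\omega)=O(n^\omega/P)$.

No temporary block survives an exchange, so each core needs $O(m^2)$ words. ∎

Theorem 1 does not apply to Run. Step 3 recovers operands from their encodings, against the direction of the edges, and step 1 preloads the accumulators. On a platform with every $P_i=4$, Run thus has constant overheads, while every schedule of the graph with $\kappa\mu=O(1)$ has overheads that grow with $P$.

### 4.3 LU and QR factorizations

**Corollary 7.** *On the platforms of Theorem 6, let $n\ge P^{3/2}$ and assume exact arithmetic. The LU factorization of a matrix with nonzero leading principal minors takes $O(n^\omega/P)$ operations and $O(n^2/P)$ words per core, with $W_i=O(\widehat W_i)$ at every level. The same holds for the QR factorization of a nonsingular real matrix.*

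*Proof.* Depth $k$ of the recursion performs $O(2^k)$ products of order $n/2^{k+1}\ge\sqrt P$. By Theorem 6, they cost $O(2^{-k}\widehat W_i)$ words and $O(2^{k(1-\omega)}n^\omega/P)$ operations. Both series converge, as does the series for the storage.

The $P$ base cases cost $O(n^2/P)$ words at each level and $O(n^\omega/P^{\omega-1})$ operations in total.

QR adds two products, a transposition of $O(n^2/N_i)$ words per node, and the distribution of $D$, which takes $O(n\log P)$ words. All these costs are $O(\widehat W_i)$. ∎

The classical bound of [10] is $n^2/\sqrt{N_i}$. Corollary 7 improves on it by a factor of order $N_i^{(3-\omega)/2}$ at all levels at once. We make no claim about the latency of these factorizations.

## 5 Performance predictions

We draw three analytical consequences for schedules of Strassen's graph with $\kappa=O(1)$. Each lower bound holds on every platform. Each is attained under the assumptions of Theorem 5.

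**Linear memory.** Let $\mu=O(1)$. At least half of the terms of (1) are $O(1/l)$. Each corresponding level has both

$$\rho_i=\Omega\big(l^{\omega/2-1}\big)\qquad\text{and}\qquad\sigma_i=\Omega\big(l^{\omega/2}\big).$$

The budgets $x_i=1/l$ attain these orders. With bounded fan-outs, $l=\Theta(\log P)$.

**Constant overheads.** If every $\rho_i$ is $O(1)$, or every $\sigma_i$ is $O(1)$, then (1) gives $M=\Omega(l\,n^2/P)$. The budgets $x_i=1$ attain this. The platform needs room for $\Theta(l)$ copies of the matrices.

**Total bandwidth cost.** Let $\mu=O(1)$, let $\beta_i>0$ be the inverse bandwidth of level $i$, and put $a_i=\beta_i\widehat W_i$. Charge each level at least its one-level cost, so that the total is $\sum_ia_i\rho_i$. Hölder's inequality gives

$$\sum_ia_i^{2/\omega}\le\Big(\sum_ia_i\rho_i\Big)^{2/\omega}\Big(\sum_i\rho_i^{-2/(\omega-2)}\Big)^{1-2/\omega}.$$

By (1), the last factor is $O(1)$. Hence

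$$\sum_ia_i\rho_i=\Omega\bigg(\Big(\sum_ia_i^{2/\omega}\Big)^{\omega/2}\bigg).$$

The budgets $x_i=a_i^{2/\omega}/\sum_ja_j^{2/\omega}$ attain this bound. A level-by-level analysis predicts only $\sum_ia_i$, which is smaller by a factor $l^{\omega/2-1}$ when the $a_i$ are equal.

## 6 Conclusion

For Strassen's graph, the levels of a hierarchical platform compete for memory. Inequality (1) measures this competition, even with recomputation, and it is tight when the fan-outs are powers of 7. When they are powers of 4, reversible changes of basis remove the competition while keeping the same scalar multiplications.

The lower bound concerns Strassen's original formulas. It is asymptotic in the depth, and our constants are too large to constrain a three-level machine. We have not analyzed rounding errors, and the factorizations of Corollary 7 use neither pivoting nor Householder transformations. Obtaining the same bandwidth with the stability of the algorithms of [10] is left open.

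## Appendix A: Proofs of Lemmas 2 and 3

Fix $h$ and write $w=w_h$. In this appendix $i,j,k$ are matrix indices.

**The targets.** For the left operand, put $\nu_t=1/4$ if the left factor of product $t$ is a single quadrant, and $\nu_t=2$ otherwise. Define weights for the right operand in the same way. In both cases two weights equal $1/4$ and five equal 2, so the mean of $\log_2\nu_t$ is $1/7$.

Let $t_1,\dots,t_{r-h}$ be the product numbers met when going from a subproblem $u$ of height $h$ up to the root. Call $u$ *regular* if, for both operands,

$$\nu_{t_1}\cdots\nu_{t_m}\ge2^{m/8-K}\qquad(0\le m\le r-h).$$

For an infinite sequence of independent uniform digits, $\inf_m\big(\sum_{s\le m}\log_2\nu_{t_s}-m/8\big)$ is finite almost surely, by the strong law of large numbers. We can therefore fix an absolute constant $K\ge0$ for which at least half of the subproblems are regular. The targets are the result entries of the regular subproblems.

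**Paths above layer $h$.** Start at position $a$ of the left operand of $u$. Walk backward to an input, choosing uniformly among the predecessors at each step. Let $\pi(u,a)$ be the probability that the walk meets $D$. We prove that, for a constant $c_2$,

$$\sum_a\Big(\sum_{u\text{ regular}}\pi(u,a)^4\Big)^{1/2}\le c_2\,w(D). \tag{5}$$

The same proof applies to the corresponding probability $\pi'$ for the right operand.

For $g\in\mathbb R^4$, let $\bar g_t$ be the mean of $g$ over the quadrants in the factor of product $t$. We have

$$2\Big(\frac{x+y}2\Big)^4\le\frac{(x+y)^4+(x-y)^4}{8}=\frac{x^4+6x^2y^2+y^4}4 .$$

Each quadrant occurs in at most four factors, and each pair of quadrants occurs together in at most one. Therefore

$$\sum_t\nu_t\bar g_t^4\le\sum_qg_q^4+\tfrac32\sum_{q<q'}g_q^2g_{q'}^2\le\|g\|_2^4 .$$

Thus the map $\Phi:g\mapsto(\nu_t^{1/4}\bar g_t)_t$ is a contraction from $\ell_2$ to $\ell_4$.

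So are its tensor powers, by the usual argument for hypercontractive inequalities [15]. If $\Phi'$ is another such contraction, Minkowski's inequality gives

$$\|(\Phi\otimes\Phi')g\|_4^4\le\sum_t\Big(\sum_{q'}(\Phi g(\cdot,q'))_t^2\Big)^2\le\Big(\sum_{q'}\|\Phi g(\cdot,q')\|_4^2\Big)^2\le\|g\|_2^4 .$$

Fix $a$. Let $D_{a,m}$ be the set of left operand entries in $D$ that lie in layer $h+m$ and have position congruent to $a$ modulo $2^h$. Let $\pi_m(u)$ be the probability that the walk is in $D_{a,m}$ after $m$ steps.

In each subproblem of height $h+m$, apply $\Phi^{\otimes m}$ to the indicator of $D_{a,m}$. Summing over these subproblems gives

$$\sum_u\nu_{t_1}\cdots\nu_{t_m}\,\pi_m(u)^4\le|D_{a,m}|^2 .$$

With norms taken over regular $u$, this yields $\|\pi_m\|_4\le2^{K/4}\lambda^m|D_{a,m}|^{1/2}$. Since $\pi(\cdot,a)\le\sum_m\pi_m$, the Cauchy–Schwarz inequality gives

$$\|\pi(\cdot,a)\|_4^2\le\frac{2^{K/2}}{1-\lambda}\sum_m\lambda^m|D_{a,m}| .$$

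The sets $D_{a,m}$ are disjoint, so summing over $a$ proves (5).

**Paths below layer $h$.** For a result entry $(i,j)$ of $u$, choose an index $k$ uniformly. The *left route* joins entry $(i,k)$ of the left operand to the result entry. The *right route* joins entry $(k,j)$ of the right operand to it.

At each of the $h$ recursion steps, the current bits of $i,j,k$ determine $\xi,\eta,\zeta\in\{1,2\}$. The route enters the product given below, with a fair coin where two are listed.

| $\xi\eta\zeta$ | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| left | 1 or 5 | 7 | 3 | 5 | 2 | 4 | 6 | 1 or 2 |
| right | 1 or 4 | 7 | 3 | 5 | 2 | 4 | 6 | 1 or 3 |

Each listed product is added to $C_{\xi\eta}$. It contains $A_{\xi\zeta}$ in the first row and $B_{\zeta\eta}$ in the second. The routes are therefore paths of the graph.

If $(i,j)$ is also uniform, the steps are independent, and each chooses any given product with probability at most $3/16$. The position reached in layer $h-m$ is uniform and independent of the first $m$ choices. A given vertex of that layer is thus visited with probability at most $(3/16)^m4^{m-h}$. Summed over the $4^h$ result entries of $u$, its visiting probabilities total at most $(3/4)^m\le\lambda^m$.

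Different subproblems of height $h$ have disjoint graphs. Hence the probabilities that the left route meets $D$ sum over all targets to at most $w(D)$. The same holds for the right route. At most $4w(D)$ targets have either probability above $1/2$.

**Proof of Lemma 2.** Consider any other target $(u;i,j)$ dominated by $D$. Extend each of its routes backward by the random walk. The extended path always meets $D$, so the walk meets $D$ with probability at least $1/2$:

$$p(u,i):=2^{-h}\sum_k\pi(u,(i,k))\ge\tfrac12,\qquad p'(u,j):=2^{-h}\sum_k\pi'(u,(k,j))\ge\tfrac12 .$$

For regular $u$, put $X_u=\sum_a\pi(u,a)^2$ and $Y_u=\sum_a\pi'(u,a)^2$. By convexity, $\sum_ip(u,i)^2\le2^{-h}X_u$ and $\sum_jp'(u,j)^2\le2^{-h}Y_u$. The number of these targets is therefore at most

$$16\sum_{u\text{ regular}}\ \sum_{i,j}p(u,i)^2p'(u,j)^2\le16\cdot4^{-h}\,\|X\|_2\|Y\|_2 .$$

By the triangle inequality and (5), both norms are at most $c_2w(D)$. Altogether, $D$ dominates at most

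$$4w(D)+16\,c_2^2\,w(D)^2/4^h$$

targets. The lemma follows with $c_1=8+64c_2^2$. ∎

**Proof of Lemma 3.** From each result entry of layer $h$, start a backward walk to a scalar product. At each step, choose the next subproblem according to the quadrant containing the current entry.

| quadrant | products | probabilities |
|---|---|---|
| $C_{11}$ | 1, 4, 7 | 2/7, 1/7, 4/7 |
| $C_{12}$ | 3, 5 | 3/7, 4/7 |
| $C_{21}$ | 2, 4 | 4/7, 3/7 |
| $C_{22}$ | 1, 3, 6 | 2/7, 1/7, 4/7 |

For each product, the probabilities over the four quadrants sum to $4/7$. By induction, the expected number of walks through a result entry of layer $h-m$ is $(4/7)^m$. The walk from a screened entry always meets $D$, so summing over $D$ gives the bound. ∎

## Appendix B: The critical path of the in-place algorithm

We prove (4). Call an interval *anchored* if one of its endpoints is a multiple of $1/4$. Define $b_0=0$ and $b_k=\frac74b_{k-1}+28(3/2)^k$. We claim that

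$$g_k(I)\le b_k|I|+\begin{cases}(3/2)^k&\text{if $I$ is anchored,}\\(3/2)^{k+1}&\text{in general.}\end{cases}$$

This holds for $k=0$. For $k\ge1$, let $q$ be the number of multiples of $1/7$ in the interior of $I$. Then $I$ has $q+1$ pieces. Their images have total length $\frac74|I|$, whichever subgroups are chosen. The linear terms of the induction hypothesis thus sum to $\frac74b_{k-1}|I|$. It remains to bound the constant terms.

*The interval is anchored.* The anchor and the $q$ interior points are distinct multiples of $1/28$, so $q\le28|I|$. The constant terms sum to at most $(28|I|+1)(3/2)^k$.

*The interval is arbitrary and $q=0$.* There is one constant term, and it is at most $(3/2)^k$.

*The interval is arbitrary and $q\ge1$.* Every piece shares an endpoint with its slot, so every image is anchored. Since $q+1\le7|I|+2$, the constant terms sum to at most

$$(7|I|+2)(3/2)^{k-1}\le28|I|(3/2)^k+(3/2)^{k+1}.$$

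This proves the claim in all cases. Finally,

$$b_k=28\,(7/4)^k\sum_{m=1}^k(6/7)^m\le168\,(7/4)^k .$$

The interval $[0,1)$ is anchored, so (4) follows. ∎
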